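\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue,citecolor=red]{hyperref}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Bern}{Bernoulli}
\DeclareMathOperator{\artanh}{artanh}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\probP}{\mathsf{P}}
\newcommand{\hyp}{\mathcal{H}}
\newcommand{\better}{\succeq_{\mathrm{B}}}
\newcommand{\linE}{E_{\mathrm{lin}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\calD}{\mathcal{D}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{conjecture}{Conjecture}

\title{On the Best Linear Codes for Binary Distributed Hypothesis Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

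\begin{document}
\maketitle

\begin{abstract}
Two agents hold correlated binary vectors and send linear functions of them, at a common rate, to a decision maker who must choose between two values of the correlation. Truncation is known to be the best linear code when the two values have opposite signs. We treat the remaining case of equal signs, and compare every linear code with one that computes disjoint parities and hashes them. This determines the best Stein exponent of linear codes exactly, at every rate, whenever the correlation under the alternative has magnitude at most $1/2$. For all other nondegenerate pairs it determines the exponent within a factor of $1.13$, and exactly at certain rates. We also show that at large blocklengths no linear code is best in the Blackwell order. Finally, for either pattern of signs, we show that linear codes are optimal among all codes if and only if the rate reaches an explicit threshold.
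\end{abstract}

\section{Introduction}\label{sec:intro}

Consider two agents $\mathsf A$ and $\mathsf B$ who hold uniformly distributed binary vectors $X^n$ and $Y^n$. Under hypothesis $\hyp=i\in\{0,1\}$, the difference $Z^n=X^n\oplus Y^n$ is independent of $X^n$ and has i.i.d.\ $\Bern(p_i)$ entries, so that each pair of bits has correlation $\rho_i=1-2p_i$. Each agent sends at most $nR$ bits to a decision maker $\mathsf C$, who guesses $\hyp$. The code is \emph{linear} if the messages are $GX^n$ and $G'Y^n$ for binary matrices $G,G'$. We ask how well linear codes can do, and which of them does best.

Distributed hypothesis testing has mostly been approached by random quantization and binning, following Ahlswede and Csisz\'ar~\cite{AC86}, Han~\cite{Han87}, and Shimokawa, Han and Amari~\cite{SHA94}. For the present source, Haim and Kochman~\cite{HK18} obtained achievable exponents for $p_0\le p_1\le\frac12$ from the linear hashing of K\"orner and Marton~\cite{KM79}. Girish, Cung and Telatar~\cite{GCT26} proved that truncation is the best linear code, in the Blackwell order, if $\rho_0\rho_1=0$ or $\rho_1=-\rho_0$. They conjectured the same for all $\rho_0\rho_1\le0$, and proved this in~\cite{CGT26}. That paper asks whether an optimal linear code exists when truncation is not optimal, and what it is.

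Two other lines of work suggest an answer. In lossy compression of a biased source, the best linear code hashes some of the coordinates and discards the rest, as Wu~\cite{Wu26} showed in answer to a question of Ancheta and Massey. For one-bit messages, Amari and Kobayashi observed that a parity of several bits can be more informative than a single bit; see Chen, Watanabe and Yu~\cite{CWY26}, who prove that parities maximize the divergence among unbiased one-bit encoders. At positive rates, converse bounds are known for arbitrary codes (see~\cite{WW26} and its references). By Theorem~\ref{thm:subopt} below, no such bound can be tight for linear codes unless they already attain the exponent of uncompressed data.

In this paper, we prove a converse for linear codes when $\rho_0\rho_1>0$. Throughout, $p_0\ne p_1$ lie in $(0,1)$. Rates are in bits, while exponents, the binary entropy $h_2$ and the binary divergence $d_2$ are in nats. Let $\linE(R)$ be the best Stein exponent of linear codes, and put
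\begin{equation}\label{eq:Rstar}
R^*=\begin{cases}
1, & \rho_0\rho_1\le0,\\
h_2(p_0)/\ln2, & \rho_0\rho_1>0,\ |\rho_0|<|\rho_1|,\\
\big(h_2(p_0)+d_2(p_0\|p_1)\big)/\ln2, & \rho_0\rho_1>0,\ |\rho_0|>|\rho_1|.
\end{cases}
\end{equation}
Our results are as follows.
\begin{itemize}
\item[1.] For $\rho_0\rho_1>0$, time sharing among codes that hash disjoint parities of $m$ bits gives a lower bound on $\linE$. \emph{The same formula with real $m\ge1$ is an upper bound}, and the two differ by a factor of less than $1.13$ (Theorem~\ref{thm:main}).
\item[2.] For every $p_0$, every $p_1\in[\frac14,\frac34]$ and every rate,
\[
\linE(R)=\min\{1,R/R^*\}\,d_2(p_0\|p_1).
\]
For stronger correlations, each parity length $m$ is exactly optimal at suitable parameters (Theorem~\ref{thm:exact}).
\item[3.] For $\rho_0\rho_1>0$, only truncation can be best in the Blackwell order, and at a fixed rate and large $n$ no linear code is best (Theorem~\ref{thm:nobest}). This answers the existence question of~\cite{CGT26}, and it is our reason for comparing exponents.
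\item[4.] For all $(p_0,p_1)$ and $R>0$, linear codes attain the best Stein exponent of arbitrary codes if and only if $R\ge R^*$ (Theorem~\ref{thm:subopt}). In~\cite{GCT26}, strict suboptimality was shown analytically for $p_1=\frac12$ and numerically for $p_1=1-p_0$.
\end{itemize}
For equal signs and $|\rho_1|>\frac12$, we do not determine $\linE$ exactly at every rate.

\section{Preliminaries and Problem Setup}\label{sec:prelims}

\subsection{Linear codes and Stein exponents}

Let $\probP^i$ denote the law under $\hyp=i$. The type-I error $e_1$ is the probability of declaring $1$ under $\probP^0$, and the type-II error $e_2$ is that of declaring $0$ under $\probP^1$. For statistics $U,V$, write $U\better V$ if a single channel maps $\probP^i_U$ to $\probP^i_V$ for both $i$. Every pair $(e_1,e_2)$ achievable from $V$ is then achievable from $U$.

\begin{fact}[{\cite[Theorem 1]{GCT26}, \cite[Theorem 1]{CGT26}}]\label{fact:known}
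For all $G,G'$, we have $GZ^n\better(GX^n,G'Y^n)$. If $\rho_0\rho_1\le0$, then also $(X^k,Y^k)\better(GX^n,G'Y^n)$, where $k=\min\{\rank G,\rank G'\}$.
\end{fact}

We may thus take $G'=G$ of full row rank and let $\mathsf C$ observe $GZ^n$. Fix $\epsilon\in(0,1)$, and minimize $e_2$ over codes of rate at most $R$ and decision rules with $e_1\le\epsilon$. The Stein exponent $E(R)$ is $\liminf_n-\frac1n\ln e_2$, and $\linE(R)$ is defined in the same way over linear codes. By Stein's lemma, both are at most $d_2(p_0\|p_1)$, with equality at $R=1$. Write $D(G)=D(\probP^0_{GZ^n}\|\probP^1_{GZ^n})$.

\begin{lemma}\label{lem:stein}
For every $\epsilon\in(0,1)$,
\[
\linE(R)=\lim_{n\to\infty}\frac1n\max_{\rank G\le nR}D(G).
\]
This function of $R$ is concave and nondecreasing.
\end{lemma}
\begin{proof}
Flipping one bit of $z^n$ changes $\probP^i(GZ^n=Gz^n)$ by a factor of at most $(1+|\rho_i|)/(1-|\rho_i|)$. By the Efron--Stein inequality, the log-likelihood ratio of $GZ^n$ has variance $O(n)$ under $\probP^0$, uniformly in $G$. So for some constant $C$, it lies within $C\sqrt n$ of its mean $D(G)$, except with probability at most $\min\{\epsilon,\frac{1-\epsilon}2\}$. The threshold test then has $e_1\le\epsilon$ and $e_2\le e^{-D(G)+C\sqrt n}$, while any test with $e_1\le\epsilon$ has $e_2\ge\frac{1-\epsilon}2e^{-D(G)-C\sqrt n}$. Rank and $D$ are additive for block-diagonal matrices, which gives the existence of the limit and its concavity.
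\end{proof}

In particular, $\linE(R)=\min\{1,R\}\,d_2(p_0\|p_1)$ when $\rho_0\rho_1\le0$. Complementing $Y^n$ changes the signs of both correlations and only shifts $GZ^n$. Hence, \emph{except in Section~\ref{sec:random}, we assume $p_0,p_1<\frac12$}.

\subsection{Parities of real length}

It is convenient to measure noise on an additive scale. Put
\[
q(t)=\tfrac12(1-e^{-t}),\qquad \eta(t)=h_2(q(t)),\qquad \delta(t,s)=d_2(q(t)\|q(s)),
\]
and let $\chi(t,s)=\eta(t)+\delta(t,s)$ be the cross entropy. Define $T,S>0$ by $p_0=q(T)$ and $p_1=q(S)$. A parity of $m$ bits of $Z^n$ is $\Bern(q(mT))$ or $\Bern(q(mS))$, according to the hypothesis. For real $m>0$, let $\eta_m=\eta(mT)$, $\delta_m=\delta(mT,mS)$, and
\begin{equation}\label{eq:points}
E_m=\frac{\delta_m}m,\qquad
R_m=\frac1{m\ln2}\begin{cases}\eta_m+\delta_m,&T<S,\\ \eta_m,&T>S.\end{cases}
\end{equation}
Thus $E_1=d_2(p_0\|p_1)$ and $R_1=R^*$.

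Let $\gamma(u)=u\artanh u=\sum_{j\ge1}u^{2j}/(2j-1)$. Then $\eta'(t)=\gamma(e^{-t})$ decreases from $\infty$ to $0$, so $\eta$ is concave. Integrating $\partial_s\delta=(e^{-t}-e^{-s})/(2\sinh s)$ gives
\begin{equation}\label{eq:double}
\delta_m=\int_T^S\!\!\int_T^r\frac{m^2e^{-my}}{2\sinh(mr)}\,\dd y\,\dd r .
\end{equation}
For either order of $T$ and $S$, this is the integral of a positive function over a triangle. It shows that $E_m$ is strictly decreasing in $m$ and that $\delta_m/m^2$ is log-convex in $m$.

\section{Comparing a linear code with disjoint parities}\label{sec:converse}

Suppose that the rows of $G$ have disjoint supports, and that coordinate $\ell$ belongs to a row of weight $m_\ell$. Then $GZ^n$ has entropy $\sum_\ell\eta_{m_\ell}/m_\ell$ under $\probP^0$, and $D(G)=\sum_\ell\delta_{m_\ell}/m_\ell$. We show that, if the $m_\ell$ may be real, every matrix has at least this entropy and at most this divergence. We first bound the entropy from below at all noise levels in a box, and then integrate the cross entropy along a path in that box.

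Zero columns can be deleted, so in this section $G$ is a $k\times n$ matrix of rank $k$ with nonzero columns $g_1,\dots,g_n$. For $\bt\in[0,\infty)^n$, let $P_\bt$ be the law of $GZ^n$ when the $Z_\ell\sim\Bern(q(t_\ell))$ are independent. Then $P_{\bt+\bt'}=P_\bt*P_{\bt'}$. Let $H(\bt)$ be the entropy of $P_\bt$, and let $K(\bt,\bs)=-\sum_\sigma P_\bt(\sigma)\ln P_\bs(\sigma)$.

We differentiate in the noise of one coordinate, as is done for the generalized EXIT functions of~\cite{MMRU09}. For $\bt,\bs\in(0,\infty)^n$, define
\[
u_\ell(\sigma)=\frac{P_\bt(\sigma)-P_\bt(\sigma\oplus g_\ell)}{P_\bt(\sigma)+P_\bt(\sigma\oplus g_\ell)}\in(-1,1),
\]
and define $v_\ell$ in the same way from $P_\bs$. Write $P_\bt=\bar P_\bt(1+u_\ell)$, where $\bar P_\bt$ is even and $u_\ell$ is odd under the shift by $g_\ell$. Since $\partial_{t_\ell}P_\bt=-\bar P_\bt u_\ell$, pairing $\sigma$ with $\sigma\oplus g_\ell$ yields
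\begin{equation}\label{eq:deriv}
\partial_{t_\ell}K=\bbE[u_\ell\artanh v_\ell],\qquad
\partial_{s_\ell}K=\bbE\Big[\frac{v_\ell(u_\ell-v_\ell)}{1-v_\ell^2}\Big],\qquad
\partial_\ell H=\bbE[\gamma(u_\ell)].
\end{equation}
The expectations are under $P_\bt$, or equivalently under $\bar P_\bt$. All Fourier coefficients of $P_\bt$ are positive, so $P_\bt$ is not invariant under a nonzero shift. Hence $u_\ell\not\equiv0$ and $\partial_\ell H>0$.

\subsection{A separable lower bound on the entropy}

The first lemma is where linearity matters most: it uses the convolution identity for $P_\bt$.

\begin{lemma}\label{lem:grad}
Let $\bt\in(0,\infty)^n$, and define $w_\ell>0$ by $\partial_\ell H(\bt)=\eta'(t_\ell/w_\ell)$. Then $H(\bt)\ge\sum_\ell w_\ell\,\eta(t_\ell/w_\ell)$.
\end{lemma}
\begin{proof}
Fix $\ell$ and put $a=e^{-t_\ell/w_\ell}$. We show that
\begin{equation}\label{eq:ray}
\int_0^1(\partial_\ell H)(\theta\bt)\,\dd\theta\ge\int_0^1\gamma(a^\theta)\,\dd\theta .
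\end{equation}
The lemma follows on multiplying by $t_\ell$ and summing over $\ell$.

Let $M_j(\theta)\in(0,1)$ be the moment $\bbE[u_\ell^{2j}]$ at noise $\theta\bt$. Write $\bar P(1+u)$, $\bar P'(1+u')$ and $\bar P''(1+u'')$ for the laws at $\theta\bt$, $\theta'\bt$ and $(\theta+\theta')\bt$. The convolution of an even function with an odd one vanishes, so
\[
\bar P''=\bar P*\bar P',\qquad \bar P''u''=(\bar Pu)*(\bar P'u').
\]
Thus $u''$ is the conditional expectation of $u(\sigma)u'(\sigma')$ given $\sigma\oplus\sigma'$, for independent $\sigma\sim\bar P$ and $\sigma'\sim\bar P'$. By Jensen's inequality, $M_j(\theta+\theta')\le M_j(\theta)M_j(\theta')$.

The function $\mu=-\ln M_j\ge0$ is therefore superadditive. We use the observation of Bruckner and Ostrow~\cite{BO62} that such a function is star-shaped on average. Integrating $\mu(y)+\mu(\theta-y)\le\mu(\theta)$ gives $\int_0^\theta\mu\le\theta\mu(\theta)/2$. So $\theta^{-2}\int_0^\theta\mu$ is nondecreasing, and $\int_0^\theta\mu\le\mu(1)\theta^2/2$ for $\theta\le1$. Convexity of the exponential, followed by an integration by parts, gives
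\[
\int_0^1\big(e^{-\mu(\theta)}-e^{-\mu(1)\theta}\big)\dd\theta\ge\int_0^1e^{-\mu(1)\theta}\big(\mu(1)\theta-\mu(\theta)\big)\dd\theta\ge0 .
\]
In other words, $\int_0^1M_j\ge L(x_j)$, where $x_j=M_j(1)$ and $L(x)=\int_0^1x^\theta\,\dd\theta$.

By the choice of $a$, we have $\sum_j(x_j-a^{2j})/(2j-1)=0$. Since $x_j^{1/(2j)}$ is nondecreasing, there is $j_0$ such that $x_j\ge a^{2j}$ exactly when $j\ge j_0$. As $L$ is concave and $x_j$ is nonincreasing,
\[
L(x_j)-L(a^{2j})\ge L'(x_j)(x_j-a^{2j})\ge L'(x_{j_0})(x_j-a^{2j})\qquad\text{for all }j.
\]
Dividing by $2j-1$ and summing proves \eqref{eq:ray}.
\end{proof}

The weights in Lemma~\ref{lem:grad} depend on $\bt$. A fixed-point argument gives weights that work on a whole box, even when the box depends on the weights.

\begin{lemma}\label{lem:box}
Let $\tau:[0,1]\to(0,\infty)$ be continuous. There is $\bw\in(0,1]^n$ such that
\[
\Delta(\bt)=H(\bt)-\sum_\ell w_\ell\,\eta(t_\ell/w_\ell)
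\]
is nonnegative on the box $\prod_\ell[0,\tau(w_\ell)]$ and vanishes at its corner $\bt^*=(\tau(w_\ell))_\ell$.
\end{lemma}
\begin{proof}
Extend $w\eta(t/w)$ continuously by $0$ at $w=0$. For $\bw\in[0,1]^n$, let $f_\ell(\bw)$ be the minimum of $\Delta$ on the face $t_\ell=\tau(w_\ell)$ of the box. Each $f_\ell$ is continuous. By Brouwer's theorem, the map that replaces each $w_\ell$ by $w_\ell+f_\ell(\bw)$, clipped to $[0,1]$, has a fixed point $\bw$. At this point, $f_\ell<0$ implies $w_\ell=0$, and $f_\ell>0$ implies $w_\ell=1$.

Suppose that the minimum of $\Delta$ on the box is negative and is attained at $\bt$. As $H$ is nondecreasing, we may take $t_\ell=0$ whenever $w_\ell=0$. No $t_\ell$ equals $\tau(w_\ell)$, since this would give both $f_\ell<0$ and $w_\ell>0$. Hence $\partial_\ell\Delta(\bt)=0$ whenever $t_\ell>0$. Lemma~\ref{lem:grad}, applied to these columns with redundant rows removed, gives $\Delta(\bt)\ge0$, a contradiction.

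So $\Delta\ge0$ on the box. If $w_\ell=1$, then $\Delta$ vanishes on the $\ell$th coordinate axis, and so $f_\ell\le0$. It follows that $f_\ell=0$ for every $\ell$; that is, each of the $n$ faces contains a zero of $\Delta$.

For independent $A,B,C$, data processing gives $I(B;A\oplus B\oplus C)\le I(B;A\oplus B)$. This is the submodularity of the entropy of sums~\cite{KV83}, and it gives $\Delta(\bt\vee\bt')+\Delta(\bt\wedge\bt')\le\Delta(\bt)+\Delta(\bt')$. The zeros of $\Delta$ in the box are thus closed under coordinatewise maxima, so $\Delta(\bt^*)=0$. Finally, $w_\ell=0$ would give $\partial_\ell\Delta(\bt^*)=\partial_\ell H(\bt^*)>0$, which contradicts $\Delta\ge0$.
\end{proof}

\subsection{From entropy to divergence}

By \eqref{eq:deriv}, if $t_\ell$ moves $\kappa$ times as fast as $s_\ell$, then $K$ changes at the rate $\bbE[\Phi_\kappa(u_\ell,v_\ell)]$, where
\[
\Phi_\kappa(u,v)=\kappa u\artanh v+\frac{v(u-v)}{1-v^2}.
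\]
The next lemma bounds this rate in terms of $\partial_\ell H$.

\begin{lemma}\label{lem:local}
For $a,b\in(0,1)$, put
\begin{equation}\label{eq:kappa}
\kappa=\frac{2b-a(1+b^2)}{a(1-b^2)},\qquad
\lambda=\frac{\kappa\artanh b+b/(1-b^2)}{\gamma'(a)} .
\end{equation}
Then $\Phi_\kappa(u,v)-\Phi_\kappa(a,b)\le\lambda\big(\gamma(u)-\gamma(a)\big)$ for all $u,v\in(-1,1)$.
\end{lemma}
\begin{proof}
Changing both signs if necessary, assume $u\ge0$. With $v=\tanh(z/2)$, we have $2\Phi_\kappa=u(\kappa z+\sinh z)-\cosh z+1$. This is strictly concave in $z$, and is largest at the solution $z(u)$ of $\sinh z-u\cosh z=\kappa u$. Let $\phi(u)=\max_v\Phi_\kappa(u,v)$, so that $2\phi'=\kappa z+\sinh z$. With $y=\cosh z-u\sinh z>0$, the equation for $z(u)$ gives
\[
y^2=1-u^2+\kappa^2u^2,\qquad (1-u^2)(\kappa+\cosh z)=y+\kappa,\qquad z'=(\kappa+\cosh z)/y .
\]
Since $\gamma''=2/(1-u^2)^2$, we obtain $4\phi''/\gamma''=y+2\kappa+\kappa^2/y$. As $u$ increases, $y$ moves monotonically from $1$ towards $|\kappa|$, so this ratio is nonincreasing. Because $\phi'(0)=\gamma'(0)=0$, the ratio $\phi'/\gamma'$ is nonincreasing too.

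By \eqref{eq:kappa}, the maximizer at $u=a$ is $v=b$, and $\lambda=\phi'(a)/\gamma'(a)$. Hence $\phi-\lambda\gamma$ is largest at $a$, which is the claim.
\end{proof}

We next choose a curve from $(0,0)$ to $(T,S)$ along which a parity of length $1/w$ meets this bound with equality. For $w\in(0,1]$ and $0\le s\le S$, set
\begin{equation}\label{eq:curve}
c=\frac{e^{-S/w}(e^{-T/w}-e^{-S/w})}{1-e^{-(T+S)/w}},\quad b=e^{-s/w},\quad x=\frac cb,\quad a=\frac{b+x}{1+c},\quad t_w(s)=-w\ln a .
\end{equation}
Then $t_w(0)=0$, $t_w(S)=T$ and $0<|x|<1$. For $s>0$ we have $\artanh a=\artanh b+\artanh x$, so $a<1$. Also $a>0$: this is clear if $c>0$, and if $c<0$ then $a$ decreases to $e^{-T/w}$. Let $\kappa_w(s)$ and $\lambda_w(s)$ be given by \eqref{eq:kappa}. Substitution shows that
\[
\kappa_w=\frac{b-x}{b+x}=t_w' .
\]
Thus $t_w$ increases up to some $s_w^*\in(0,S]$ and decreases afterwards. Let $\Lambda_w=\lambda_w/\kappa_w$ wherever $\kappa_w\ne0$.

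\begin{lemma}\label{lem:curve}
On $(0,s_w^*)$, the function $\Lambda_w$ increases strictly from $1$, and it tends to $+\infty$ if $\kappa_w(s_w^*)=0$. If $s_w^*<S$, then on $(s_w^*,S]$ it is negative and increases strictly from $-\infty$. Moreover, $\tau(w)=t_w(s_w^*)\ge T$ extends continuously to $[0,1]$.
\end{lemma}
\begin{proof}
The identity $\frac{\kappa a}{1-a^2}=\frac b{1-b^2}-\frac x{1-x^2}$, together with $\gamma'(a)=\artanh a+\frac a{1-a^2}$, gives
\begin{equation}\label{eq:Lambda}
\Lambda_w=1+\frac{N(x)}{\gamma'(a)},\qquad N(x)=\frac{x}{\kappa(1-x^2)}-\artanh x,\qquad \frac1\kappa=\frac{c+x^2}{c-x^2}.
\end{equation}
For fixed $c$, we have $N(0)=0$ and
\[
N'(x)=\frac{4cx^2}{(c-x^2)^2(1-x^2)}+\frac{2(1+c)x^2}{(c-x^2)(1-x^2)^2}.
\]
For $0<x^2<|c|$, both terms have the sign of $c$. On $(0,s_w^*)$ we have $x^2<|c|$, and $x$ has the sign of $c$. So $N(x)$ is positive there and increases with $|x|$. As $s$ grows, $|x|$ increases and $\gamma'(a)$ decreases from $\infty$. Also $N(x)\to\infty$ if $x^2\uparrow c$. This proves the first claim.

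If $s>s_w^*$, then $b<\sqrt c<x$. Exchanging $b$ and $x$ gives a point $s'\in(0,s_w^*)$ with the same $a$ and the opposite $\kappa$. By \eqref{eq:kappa} and \eqref{eq:Lambda}, $\Lambda_w(s)=1-\Lambda_w(s')$. As $s$ increases, $s'$ decreases, which proves the second claim.

The function $\tau(w)=\max_st_w(s)$ is continuous for $w>0$. If $T>S$, then $c<0$ and $\tau\equiv T$. If $T<S$, then $t_w(s)$ is within $w\ln2$ of $\min\{s,-w\ln c-s\}$, and $-w\ln c\to T+S$ as $w\to0$. Hence $\tau(w)\to(T+S)/2$.
\end{proof}

\begin{theorem}[Every matrix is dominated by parities of real length]\label{thm:key}
For any $p_0\neq p_1$ in $(0,\frac12)$ and any binary matrix $G$, there are real numbers $m_\ell\ge1$, one for each nonzero column, such that
\[
H(T\ones)\ge\sum_\ell\frac{\eta_{m_\ell}}{m_\ell}\qquad\text{and}\qquad D(G)\le\sum_\ell\frac{\delta_{m_\ell}}{m_\ell}.
\]
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:box} with the function $\tau$ of Lemma~\ref{lem:curve}, and put $m_\ell=1/w_\ell$. The box contains $T\ones$, which gives the first inequality. For $\bs\in(0,S]^n$, let $\bt$ have entries $t_\ell=t_{w_\ell}(s_\ell)$. This point lies in the box. Define
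\[
F(\bs)=K(\bt,\bs)-\sum_\ell w_\ell\,\chi(t_\ell/w_\ell,s_\ell/w_\ell).
\]
Since $D(G)=K(T\ones,S\ones)-H(T\ones)$, it suffices to prove $F(S\ones)\le0$.

We abbreviate the subscript $w_\ell$ to $\ell$. Formula \eqref{eq:deriv}, used for $G$ and for a single bit, and Lemma~\ref{lem:local} give
\begin{equation}\label{eq:dF}
\partial_{s_\ell}F=\bbE[\Phi_{\kappa_\ell}(u_\ell,v_\ell)]-\Phi_{\kappa_\ell}(a_\ell,b_\ell)\le\lambda_\ell\big(\bbE[\gamma(u_\ell)]-\gamma(a_\ell)\big)=\lambda_\ell\,(\partial_\ell\Delta)(\bt).
\end{equation}
We now move the coordinates so that all the moving ones share the same value of $\Lambda_\ell$. For $y\in(1,\infty)$ or $y\in(-\infty,0]$, let $s_\ell(y)$ be the solution of $\Lambda_\ell(s)=y$ in $(0,S]$, or $S$ if there is none. By Lemma~\ref{lem:curve}, $s_\ell(y)$ is continuous and nondecreasing on each of the two intervals, and
\[
s_\ell(1+)=0,\qquad s_\ell(+\infty)=s_\ell(-\infty)=s_\ell^*,\qquad s_\ell(0)=S .
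\]
Along this path, $\lambda_\ell\,\dd s_\ell=y\,\dd t_\ell$ as Stieltjes measures. Multiplying \eqref{eq:dF} by $\dd s_\ell\ge0$ and summing gives $\dd F\le y\,\dd\Delta$. Therefore
\[
\dd(F-y\Delta)\le-\Delta\,\dd y\le0,
\]
and $F-y\Delta$ is nonincreasing on each interval.

It remains to examine the endpoints. As $y\downarrow1$, data processing gives $F-y\Delta\le K(\bt,\bs)\le\sum_\ell\chi(t_\ell,s_\ell)$. This tends to $0$, because $s_\ell\to0$ and $t_\ell=O(s_\ell)$. As $y\to\pm\infty$, we have $|\Lambda_\ell|\ge|y|$ between $s_\ell(y)$ and $s_\ell^*$, so
\[
|y|\,|t_\ell^*-t_\ell|\le\Big|\int_{s_\ell(y)}^{s_\ell^*}|\lambda_\ell(s)|\,\dd s\Big|\to0 .
\]
Since $\Delta$ is smooth near $\bt^*$ and vanishes there, $y\Delta\to0$. So $F-y\Delta$ has the same limit $F(\bs^*)$ at $+\infty$ and at $-\infty$. The first interval gives $F(\bs^*)\le0$, and the second gives $F(S\ones)\le F(\bs^*)$.
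\end{proof}

\section{Best linear codes for correlations of the same sign}\label{sec:best}

We now turn Theorem~\ref{thm:key} into a bound at a given rate. With the points \eqref{eq:points}, define
\begin{equation}\label{eq:env}
\underline E(R)=\sup\Big\{\sum_j\alpha_jE_{m_j}:\ \alpha_j\ge0,\ \sum_j\alpha_j\le1,\ \sum_j\alpha_jR_{m_j}\le R\Big\},
\end{equation}
where the $m_j$ are finitely many positive \emph{integers}. Let $\overline E(R)$ be the same supremum over \emph{real} $m_j\ge1$.

\begin{theorem}[Hashed parities are always nearly best]\label{thm:main}
For any $p_0\ne p_1$ in $(0,\frac12)$ and any $R>0$,
\[
\underline E(R)\le\linE(R)\le\overline E(R)\le\Big(\frac2{e\ln2}\Big)^2\underline E(R)<1.13\,\underline E(R).
\]
\end{theorem}
\begin{proof}
\emph{Lower bound.} We apply K\"orner--Marton hashing, as in~\cite{HK18}, to disjoint parities. Since $\linE$ is concave, and so continuous for $R>0$, it suffices to show that $\linE(R)\ge E_m$ for an integer $m$ and $R>R_m$.

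Each agent computes $N=\lfloor n/m\rfloor$ disjoint parities of length $m$ and applies a common uniformly random matrix $A$ with $k=\lfloor nR\rfloor$ rows. The sum of the messages is $AW$, where $W$ has $N$ i.i.d.\ $\Bern(q_i)$ entries, with $q_0=q(mT)$ and $q_1=q(mS)$. Take $\tilde q$ strictly between $q_0$ and $q_1$, and let $\mathcal B$ be the Hamming ball of radius $N\tilde q$. For fixed $W\notin\mathcal B$, the event $AW\in A\mathcal B$ has probability at most $e^{Nh_2(\tilde q)}2^{-k}$.

If $T<S$, declare $0$ exactly on this event. Then $e_1\to0$ for every $A$, and for large $n$ the average of $e_2$ is at most $e^{-Nd_2(\tilde q\|q_1)}+e^{-N(\eta_m+\delta_m-h_2(\tilde q))}$. If $T>S$, declare $1$ exactly on this event. Then $e_2\le e^{-Nd_2(\tilde q\|q_1)}$ for every $A$, and the average of $e_1$ tends to $0$. In either case, fix a matrix that does as well as the average, and let $\tilde q\to q_0$.

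\emph{Upper bound.} Let $G$ have rank $k\le nR$. Clearly $H(T\ones)\le k\ln2$. If $T<S$, put $M=(T+S)/2$. Jensen's inequality gives $\ln P_{S\ones}\ge P_{(M-T)\ones}*\ln P_{M\ones}$, and hence
\begin{equation}\label{eq:cross}
H(T\ones)+D(G)=K(T\ones,S\ones)\le H(M\ones)\le k\ln2 .
\end{equation}
By Theorem~\ref{thm:key}, $D(G)=\theta\sum_\ell E_{m_\ell}$ for some $\theta\in[0,1]$, and $H(T\ones)\ge\theta\sum_\ell\eta_{m_\ell}/m_\ell$. For either order of $T$ and $S$, it follows that $\theta\sum_\ell R_{m_\ell}\le k$. The weights $\alpha_\ell=\theta/n$ show that $D(G)/n\le\overline E(R)$, and Lemma~\ref{lem:stein} applies.

\emph{Ratio of the bounds.} Let $C=2/(e\ln2)$, and write $m=j+y$ with $j\ge1$ an integer and $y\in[0,1)$. Then
\[
\frac m{j^{1-y}(j+1)^y}=\frac{1+y/j}{(1+1/j)^y}\le\frac{1+y}{2^y}\le C .
\]
Log-convexity of $\delta_m/m^2$ gives $\delta_m\le C^2\delta_j^{1-y}\delta_{j+1}^y\le C^2\bar\delta$, where $\bar\delta=(1-y)\delta_j+y\delta_{j+1}$. Concavity of $\eta$ gives $(1-y)\eta_j+y\eta_{j+1}\le\eta_m$. Put $\theta=\delta_m/(C^2\bar\delta)\le1$, and give the lengths $j$ and $j+1$ the weights $\theta(1-y)j/m$ and $\theta y(j+1)/m$. These weights sum to $\theta$, use rate at most $R_m$, and give exponent $E_m/C^2$. Making this replacement in each term of \eqref{eq:env} yields $\overline E\le C^2\underline E$.
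\end{proof}

To see when the two bounds meet, we need two properties of a single parity. Their proof is elementary calculus and is given in Section~\ref{sec:calculus}.

\begin{lemma}\label{lem:shape}
(a) The ratio $\delta_m/\eta_m$ is strictly decreasing in $m$ for $mS\ge\ln2$. (b) If $T<S$, then on the range $0<mS\le\ln2$, the quantity $\delta_m/m$ is an increasing concave function of $\eta_m/m$.
\end{lemma}

By (a), the ratio $\delta_m/\eta_m$ has a maximizer $m^*$ on $[1,\infty)$.

\begin{theorem}[Hashed parities are often exactly best]\label{thm:exact}
Let $p_0\ne p_1$ lie in $(0,\frac12)$.
\begin{itemize}
\item[(1)] If $p_1\ge\frac14$, or more generally if $m^*=1$, then $\linE(R)=\min\{1,R/R^*\}\,d_2(p_0\|p_1)$ for all $R$.
\item[(2)] If $p_0<p_1$, then $\linE(R_j)=E_j$ for every integer $1\le j\le m^*$.
\item[(3)] In all cases, $\linE(R)=d_2(p_0\|p_1)$ if and only if $R\ge R^*$.
\end{itemize}
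\end{theorem}
\begin{proof}
(1) If $p_1\ge\frac14$, then $S\ge\ln2$, so $m^*=1$ by Lemma~\ref{lem:shape}(a). When $m^*=1$, every $m\ge1$ satisfies $E_m/R_m\le E_1/R_1$ and $E_m\le E_1$. Hence $\overline E(R)\le\min\{1,R/R_1\}E_1\le\underline E(R)$.

(2) By (1), we may assume $m^*>1$, so that $m^*S\le\ln2$. Consider the curve $m\mapsto(\eta_m/m,\delta_m/m)$. Its tangent at $m^*$ passes through the origin. By Lemma~\ref{lem:shape}(b), its tangent at $j$ has slope $\nu\ge0$ and intercept $\mu\ge0$, and lies above the arc $1\le m\le m^*$. The points with $m>m^*$ lie below the segment from the origin to the point at $m^*$, so they too lie below this tangent. Thus $(1+\nu)E_m\le\nu R_m\ln2+\mu$ for all $m\ge1$, with equality at $j$. This gives $\overline E(R_j)\le E_j$.

(3) The lower bound of Theorem~\ref{thm:main} covers $R\ge R_1$. If $R<R'<R_1$, choose $m'>1$ such that $R_m\ge R'$ on $[1,m']$. These lengths have total weight at most $R/R'$ in \eqref{eq:env}. Hence $\overline E(R)\le\frac R{R'}E_1+(1-\frac R{R'})E_{m'}<E_1$.
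\end{proof}

For example, at $(p_0,p_1)=(0.1,0.25)$ we have $R^*\approx0.574$, and below this rate the best linear exponent is about $1.74$ times that of truncation. Longer parities are needed when the correlations are strong. For a fixed ratio $S/T>1$, the quotient $\delta_m/\eta_m$ is a positive function of $mT$ that tends to $0$ as $mT\to0$. So $m^*\to\infty$ as $T\to0$, and every length $j$ occurs in part (2).

Unlike Fact~\ref{fact:known}, these results cannot be strengthened to optimality in the Blackwell order. Call $G$ a \emph{truncation} if its kernel is a coordinate subspace.

\begin{theorem}[No linear code is uniformly best]\label{thm:nobest}
Let $p_0\ne p_1$ lie in $(0,\frac12)$. If $\rank G=k$ and $GZ^n\better Z^k$, then $G$ is a truncation. Consequently, for fixed $R\in(0,1)$ and all large $n$, no linear code of rank $\lfloor nR\rfloor$ dominates all the others in the order $\better$.
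\end{theorem}
\begin{proof}
Suppose that $G$ is not a truncation. For $0<p<\frac12$, generate $Z^n$ by putting each coordinate in a set $B$ independently with probability $2p$, and taking the bits uniform on $B$ and zero elsewhere. Condition on $GZ^n=\sigma$, and let $N$ be the expected number of zeros of $Z^n$. Given $Z^n$, each zero belongs to $B$ with probability $p/(1-p)$.

Given $B$ and $\sigma$, the vector $Z^n$ is uniform on an affine space of dimension at least $|B|-k$. So at least $|B|-k$ of its coordinates in $B$ are uniform. For $B=\{1,\dots,n\}$ there are strictly more, because $\ker G$ is not a coordinate subspace. Counting the zeros in $B$, we get
\[
\frac p{1-p}N>\frac12\Big(n-\frac{1-2p}{1-p}N-k\Big),\qquad\text{that is,}\qquad N>(n-k)(1-p).
\]
Therefore
\[
\frac{\dd}{\dd p}\ln\Pr\{GZ^n=\sigma\}=\frac{n(1-p)-N}{p(1-p)}<\frac kp .
\]
The order $\better$ is symmetric in the hypotheses, so take $p_0<p_1$. Every likelihood ratio $\probP^1/\probP^0$ of $GZ^n$ is then less than $(p_1/p_0)^k$, a value that $Z^k$ attains. A channel cannot increase the largest likelihood ratio, and the first claim follows.

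For the second claim, $R^*<1$: if $T>S$ this is clear, and otherwise \eqref{eq:cross} for one bit gives $\chi(T,S)\le\eta(M)<\ln2$. So $\linE(R)>R\,d_2(p_0\|p_1)$. By Lemma~\ref{lem:stein}, for large $n$ truncation does not maximize $D(G)$, and so it is not best either.
\end{proof}

The gap left by Theorem~\ref{thm:main} comes only from the non-integer lengths in Theorem~\ref{thm:key}. We expect that no code can exploit them, but have not proved this.

\begin{conjecture}
For all $p_0\ne p_1$ in $(0,\frac12)$ and all $R$, we have $\linE(R)=\underline E(R)$.
\end{conjecture}

\section{Comparison with nonlinear codes}\label{sec:random}

We now allow any $p_0\ne p_1$ in $(0,1)$. For $p_1=\frac12$, it was shown in~\cite{GCT26} that a fine quantization of the raw data beats truncation. We apply such a quantization to the output of an arbitrary linear code. We use the following consequence of Han's bound and the data processing inequality.

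\begin{fact}[Han~\cite{Han87}]\label{fact:han}
Consider testing between two i.i.d.\ sources $\probP^0_{XY}$ and $\probP^1_{XY}$ with full support on a finite alphabet. Let $U$ and $V$ be obtained from $X$ and $Y$ through independent test channels. If the rates of the agents exceed $I(U;X)$ and $I(V;Y)$, computed in bits under $\probP^0$, then the Stein exponent is at least $D(\probP^0_{UV}\|\probP^1_{UV})$.
\end{fact}

\begin{theorem}[Linear codes are optimal only from $R^*$ on]\label{thm:subopt}
Let $p_0\ne p_1$ lie in $(0,1)$, and let $R^*$ be given by \eqref{eq:Rstar}. Then $E(R)>\linE(R)$ for $0<R<R^*$, and $E(R)=\linE(R)=d_2(p_0\|p_1)$ for $R\ge R^*$.
\end{theorem}
\begin{proof}
Write $d=d_2(p_0\|p_1)$. By Fact~\ref{fact:known} and Theorem~\ref{thm:exact}(3), $\linE(R)=d$ exactly when $R\ge R^*$. This proves the second statement.

Let $0<R<R^*$. For small $\theta>0$, put $\beta=\eta(\theta)/\ln2$ and $R'=R(1+\beta)<1$. Take any $G$ of rank $k\le nR'$. After row operations and a permutation of the samples, its first $k$ columns form the identity matrix. Treat $(GX^n,GY^n)$ as one source symbol, and obtain $U$ and $V$ by flipping each of its bits independently with probability $q(\theta)$. As $GX^n$ and $GY^n$ are uniform, both mutual informations equal $k(1-\beta)<nR$ bits. By Fact~\ref{fact:han},
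\[
nE(R)\ge D(\probP^0_{U\oplus V}\|\probP^1_{U\oplus V}).
\]

The vector $U\oplus V$ is $GZ^n$ with additional noise of duration $2\theta$ on the first $k$ coordinates. The formulas \eqref{eq:deriv} remain valid for this added noise, whatever the signs of the correlations. Moreover, $|u_\ell|\le|\rho_0|<1$ and $|v_\ell|\le|\rho_1|<1$, by the ratio bound in the proof of Lemma~\ref{lem:stein}. The noise therefore reduces the divergence by at most $Ck\theta$, where $C$ depends only on $p_0$ and $p_1$. Optimizing over $G$ and using the concavity of $\linE$ on $[R,1]$, we find
\[
E(R)\ge\linE(R')-C\theta\ge\linE(R)+R\beta\big(d-\linE(R)\big)-C\theta .
\]
Since $\beta/\theta\to\infty$ as $\theta\to0$, the right side exceeds $\linE(R)$ for small $\theta$.
\end{proof}

\section{Estimates for a single parity}\label{sec:calculus}

It remains to prove Lemma~\ref{lem:shape}. Write $t=mT$, $s=mS$ and $\calD=m\,\dd/\dd m$.

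\begin{proof}[Proof of Lemma~\ref{lem:shape}(a)]
Let $A(t)=t\eta'(t)/\eta(t)\in(0,1]$. We must show that $J(t,s)=\calD\delta_m-A(t)\delta_m$ is negative for $s\ge\ln2$. By \eqref{eq:double},
\[
J(t,s)=\int_t^s\frac{e^{-t}-e^{-r}}{2\sinh r}\big(\xi(t,r)-A(t)\big)\dd r,\qquad \xi(t,r)=2-r\coth r-\bar y(t,r).
\]
Here $\bar y(t,r)$ is the mean of the density proportional to $e^{-y}$ on the interval between $t$ and $r$. It increases in both arguments, so $\xi$ decreases in both. In the first two cases below, we show that $\xi<A$ on the whole range of integration.

\emph{Case $t\ge\ln2$.} Here $r\ge\ln2$, so $r\coth r\ge\frac53\ln2$. If $t\le\ln3$, then
\[
\xi\le2-\tfrac83\ln2<0.16<\frac{\ln3}{9\ln2}\le\frac{te^{-2t}}{\ln2}\le A(t).
\]
If $t\ge\ln3$, then $\bar y\ge\bar y(\ln3,\ln2)=1+3\ln2-2\ln3>0.88$, and so $\xi<0$.

\emph{Case $\ln\frac53\le t\le\ln2$.} Here $r\ge t$, so it suffices to show that $A(t)+t+t\coth t>2$. At $t=\ln\frac53$ the left side exceeds $2.02$, and we claim that it is increasing. The function $t+t\coth t$ is convex, with derivative greater than $1.32$ at $\ln\frac53$. Also $\eta>\frac12$ and $-\eta''\le2/(e^{2t}-1)$, so that
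\[
A'=\frac{A(1-A)}t+\frac{t\eta''}\eta\ge-\frac{4t}{e^{2t}-1}>-1.16 .
\]

\emph{Case $t<\ln\frac53$.} It suffices to show that $J(t,\ln2)<0$. Indeed, since $\xi$ decreases in $r$, this forces $\xi(t,r)<A(t)$ for all $r\ge\ln2$. Put $q=q(t)<\frac15$ and $L=\ln(1/q)$. At $s=\ln2$, we have $\chi=\ln\frac43+q\ln3$ and $\calD\chi=\frac{\ln3}2te^{-t}+\frac{\ln2}3(1-4q)$. Since $J=\calD\chi-A\chi$, this gives
\[
-\frac{3\eta}{\ln2}\,J(t,\ln2)=3te^{-t}\Big(\frac{\ln(4/3)}{\ln4}L+\ln(1-q)\Big)-(1-4q)\eta .
\]
The large bracket is positive for $q<\frac14$. For $q\le\frac15$ we have
\[
te^{-t}\ge2q(1-q-0.85q^2),\qquad -\ln(1-q)\le q+0.58q^2,\qquad \eta\le q(L+1-q/2).
\]
These follow from the power series in $q$, whose tails have constant sign; for the first two it is then enough to check $q=\frac15$. Using $6\ln(4/3)/\ln4>1.245$, we conclude that $-3\eta J/\ln2\ge q(\alpha L-\beta)$, where
\[
\alpha=0.245+2.755q-1.06q^2>0,\qquad \beta=1+1.5q-0.52q^2-8.58q^3 .
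\]
The function $L-\beta/\alpha$ is decreasing on $(0,\frac15]$. Indeed, its derivative multiplied by $-q\alpha^2$ is
\begin{align*}
\alpha^2+q(\beta'\alpha-\beta\alpha')&\ge0.06-1.04q+8.93q^2-12q^3-46.2q^4\\
&\ge0.06-1.04q+4.68q^2,
\end{align*}
and the last quadratic has negative discriminant. At $q=\frac15$ we have $\alpha L>1.212>\beta$. Hence $\alpha L>\beta$ throughout, and $J(t,\ln2)<0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:shape}(b)]
Put $f=-\calD(\delta_m/m)$ and $g=-\calD(\eta_m/m)$, both of which are positive. The curve has slope $f/g$, and $\eta_m/m$ decreases with $m$. It therefore suffices to show that $\calD f/f\ge\frac18\ge\calD g/g$ when $t<s\le\ln2$.

By \eqref{eq:double}, $f$ is the integral of $\zeta\,me^{-my}/(2\sinh mr)$, where $\zeta=my+mr\coth(mr)-1$. We have $0<\zeta\le\frac83\ln2-1<0.85$. As a function of $m$, $\zeta$ is convex and vanishes at $0$, so $\calD\zeta\ge\zeta$. Applying $\calD$ to the logarithm of the integrand gives $\calD\zeta/\zeta-\zeta>0.15$. Hence $\calD f/f\ge\frac18$.

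Next, $g=T\int_0^1\omega(\theta t)\,\dd\theta$, where $\omega(t)=-t\eta''(t)$. So it suffices to show that $t\omega'\le\omega/8$ on $(0,\ln2]$. Write $\omega=\omega_1+\omega_2$, with $\omega_1=t\gamma(e^{-t})$ and $\omega_2=t/(e^{2t}-1)$. Then $t\omega_1'=\omega_1-t\omega$ and $t\omega_2'\le-t\omega_2$, so that $t\omega'\le(1-t)\omega_1-2t\omega_2$. The inequality $\ln z\le2+e^{-3}z$ gives
\[
\omega_1/\omega_2=\sinh t\,\ln\coth(t/2)\le2\sinh t+e^{-3}(1+\cosh t)\le2\sinh t+\tfrac18 .
\]
Since $(1-t)\sinh t\le t$, we conclude that $t\omega'\le\omega_2/8\le\omega/8$.
\end{proof}

\end{document}
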